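# Arbitrary Error Curves and Regularization Paths of Group-Sparse CP Decomposition for Incomplete Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a CANDECOMP/PARAFAC (CP) model is usually chosen from the way the best fitting error decreases with the rank, and group-sparse regularization makes this choice automatically. For complete data this error curve is strongly restricted. It is convex for matrices, and one component explains at least $1/r^2$ of a third-order tensor of rank $r$. We show that these restrictions disappear when entries are missing. Every strictly decreasing sequence $\varepsilon_0>\dots>\varepsilon_r=0$ is the exact error curve of an incomplete tensor that has a unique completion of rank $r$ and a best approximation of every rank. Consequently, the ranks and the breakpoints on the regularization path of the $\ell_{2,0}$ model can be prescribed freely. The main step is an explicit matrix of rank $r\ge3$ and size at most $n\times n$ such that, once its large entries are hidden, no matrix of rank $r-1$ explains more than a fraction $O(n^{-1/r^3})$ of the observed data. We also prove that such polynomial decay is impossible for $r=2$.

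## 1 Introduction

Choosing the number of components is a basic step when a low-rank model is fitted to multiway data, as in chemometrics and psychometrics. Let $\mathcal Y\in\mathbb R^{I\times J\times K}$ be observed on an index set $\Omega$. Chen, Bai, Wei and Wang [1] proposed to estimate the rank, the factors and the missing entries together by solving

$$
\min_{\mathbf A,\mathbf B,\mathbf C}\ \tfrac12\big\|(\mathcal Y-[\![\mathbf A,\mathbf B,\mathbf C]\!])_\Omega\big\|_F^2+\lambda\|\mathbf C\|_{2,0}
\quad\text{s.t.}\quad \|\mathbf a_j\|=\|\mathbf b_j\|=1,\ \ j=1,\dots,R. \tag{1}
$$

Here $[\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_{j=1}^R\mathbf a_j\circ\mathbf b_j\circ\mathbf c_j$, and $\|\mathbf C\|_{2,0}$ counts the nonzero columns of $\mathbf C$. Their algorithm lowers $\lambda$ gradually from a large initial value. The rank selected by (1) at each $\lambda$ is governed by the *error curve*

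$$
e_k(\mathcal Y,\Omega)=\inf\big\{\|(\mathcal Y-\mathcal X)_\Omega\|_F^2:\ \operatorname{rank}\mathcal X\le k\big\},\qquad k=0,1,2,\dots, \tag{2}
$$

where rank means real CP rank. The same curve underlies scree plots and the convex hull rule of Ceulemans and Kiers [2].

For a complete matrix, the differences $e_{k-1}-e_k$ are the squared singular values, so the curve is convex. Complete tensors are less regular. De Silva and Lim [3] showed that the infimum in (2) need not be attained, and Stegeman and Comon [4] showed that subtracting a best rank-one approximation may increase the rank. Nevertheless, a complete third-order tensor of rank $r$ always satisfies

$$
e_0-e_1\ge e_0/r^2. \tag{3}
$$

Indeed, in suitable orthonormal bases it has at most $r^2$ nonzero fibers in one direction, and we may keep the largest. Thus the first component already reveals a part of the data that does not depend on the dimensions.

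Less is known for missing entries. Srebro and Jaakkola [5] observed that best weighted approximations of successive ranks need not be nested. Gillis and Glineur [6] proved that the rank-one problem is NP-hard and may have no solution. Greedy methods do have guarantees, but these depend on the dimensions [7] or on the unweighted norm of the optimal approximation [8]. In communication complexity, Hatami, Hosseini and Lovett [9] and Ahmed et al. [10] constructed matrices of rank three whose signs, under a suitable distribution, are almost uncorrelated with every combinatorial rectangle. These are the closest earlier results known to us. However, rectangles are bounded matrices of rank one. The competitors in (2) may have rank as high as $r-1$ and may be arbitrarily large outside $\Omega$.

This leads to a question that, to our knowledge, has not been considered. *Which sequences are error curves of incomplete tensors, and which ranks can model (1) visit as $\lambda$ varies?* We answer both parts completely. The difficult case is a curve that stays almost constant up to rank $r-1$ and vanishes at rank $r$.

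### 1.1 Contributions

- For every $r\ge3$ we give an explicit matrix of rank $r$, with its large entries hidden, such that $e_0-e_{r-1}\le C_r n^{-1/r^3}e_0$ (Theorem 4.3). The proof uses a nuclear norm bound, with optimal exponent, for completing the bounded entries of a low-rank matrix (Lemma 4.1).

- For $r=2$ we show that $(e_0-e_1)/e_0$ can also be arbitrarily small, but is at least of order $\ln^{-4}n$ (Propositions 4.4 and 4.5). Polynomial decay therefore begins exactly at rank three.

- We prove that every strictly decreasing finite sequence ending in zero is an error curve, with all infima attained and with a unique completion of minimal rank (Theorem 5.2). Hence the regularization path of (1) is arbitrary (Corollary 5.3). The form of this statement follows the theorem of Greenbaum, Pták and Strakoš [11] on convergence curves of GMRES, although the proofs are unrelated.

### 1.2 Organization

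Section 2 fixes the notation and states the quoted results. Section 3 relates model (1) to the error curve. In Section 4 we construct low-rank data with no useful approximation of lower rank. In Section 5 we realize arbitrary curves and paths, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The spectral and nuclear norms of a matrix are $\|\mathbf X\|_2$ and $\|\mathbf X\|_*$, so that $|\langle\mathbf S,\mathbf X\rangle|\le\|\mathbf S\|_2\|\mathbf X\|_*$. The Kronecker product is $\otimes$, and $\mathbf 1_{q\times q}$ is the all-ones matrix. Positive constants $c$ and $C$ may change from line to line.

**Definition 2.1.** For a matrix $\mathbf W=(w_{ij})$ of nonnegative weights, let $\langle\mathbf X,\mathbf Y\rangle_{\mathbf W}=\sum w_{ij}X_{ij}Y_{ij}$, with seminorm $\|\cdot\|_{\mathbf W}$, and let

$$
e_k(\mathbf Y,\mathbf W)=\inf\{\|\mathbf Y-\mathbf X\|_{\mathbf W}^2:\ \operatorname{rank}\mathbf X\le k\}.
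$$

An index set $\Omega$ is identified with its indicator matrix.

Since $\sqrt{e_k}$ is the distance to a set in a seminorm, $e_k$ is continuous in $\mathbf Y$. Optimizing over scalar multiples of $\mathbf X$ gives

$$
e_0-e_k=\sup\big\{\langle\mathbf Y,\mathbf X\rangle_{\mathbf W}^2/\|\mathbf X\|_{\mathbf W}^2:\ \operatorname{rank}\mathbf X\le k,\ \|\mathbf X\|_{\mathbf W}>0\big\}. \tag{4}
$$

We use four known results.

**Lemma 2.1** (Cutting lemma [12], [13, Section 6.5]). *For every $d\ge1$ there is $c_d\ge1$ with the following property. Given a simplex $\Delta\subset\mathbb R^d$, a list of $m$ affine functions and $\rho\ge2$, one can cover $\Delta$ by at most $c_d\rho^d$ closed simplices, on each of which at most $m/\rho$ of the functions take both positive and negative values.*

The usual statement subdivides $\mathbb R^d$ and concerns distinct hyperplanes. The form above follows by intersecting with $\Delta$, triangulating, and perturbing repeated hyperplanes.

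**Lemma 2.2** (Large sieve [14]). *If the real numbers $\theta_x$ are pairwise at distance at least $\delta$ modulo $1$, then the matrix $(\exp(2\pi i\theta_x\xi))_{x,\ \xi\in[p]}$ has squared spectral norm at most $p+1/\delta$.*

**Lemma 2.3** (Warren [15]). *Any $m$ real polynomials of degree at most $D$ in $l\le m$ variables take at most $(4eDm/l)^l$ sign vectors with no zero coordinate.*

**Lemma 2.4** (Mendel and Naor [16]). *There is an absolute constant $C$ such that every finite metric space $(P,\operatorname{dist})$ with $|P|\ge2$ has a random ultrametric $u\ge\operatorname{dist}$ and a random subset $P_0$ with the following properties. Each point belongs to $P_0$ with probability at least $3/4$, and $u(x,y)\le C\ln|P|\cdot\operatorname{dist}(x,y)$ for all $x,y\in P_0$.*

Lemma 2.4 is the completely padded random partition tree of [16], with padding of order $1/\ln|P|$.

## 3 The error curve of the group-sparse CP model

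The next lemma gives a necessary condition on error curves and explains how the curve determines the solutions of (1).

**Lemma 3.1.**

**(i)** *The sequence $e_k$ decreases strictly until it reaches zero, and it reaches zero after finitely many steps. The same holds for weighted matrices.*

**(ii)** *Suppose that $e_r=0$, that $R\ge r$, and that all infima in (2) are attained. Then (1) has an optimal solution for every $\lambda>0$. The values of $\|\mathbf C\|_{2,0}$ at optimal solutions are exactly the minimizers of $\frac12e_k+\lambda k$ over $0\le k\le r$.*

*Proof.* **(i)** Let $m$ be the number of entries of positive weight. One rank-one term can correct one entry, so $e_m=0$. Correcting the entry with the largest weighted residual gives $e_{k+1}\le(1-1/m)e_k$.

**(ii)** A feasible point with $k$ nonzero columns has objective at least $\frac12e_k+\lambda k$. For $k>r$ this exceeds $\frac12e_r+\lambda r$. For $k\le r$, normalizing the factors of a best approximation of rank at most $k$ gives a feasible point with objective at most $\frac12e_k+\lambda k$. This inequality is strict if the point has fewer than $k$ nonzero columns, which is impossible when $k$ is a minimizer. $\square$

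## 4 Low-rank data with no approximation of lower rank

In this section we work with matrices. For $r\ge3$ we separate rank $r$ from rank $r-1$ by the nuclear norm needed to complete their bounded entries. The exponent that appears is the one for the discrepancy of half-spaces, due to Alexander [17] and Matoušek [18]. Its relation to factorization norms is developed in [19].

### 4.1 Truncation of a low-rank matrix

Partitioning a point–hyperplane matrix into blocks by repeated cuttings is a standard technique in range searching. The additional observation here is that no cancellation occurs inside a block, so that the rank-one terms can be truncated separately.

**Lemma 4.1.** *Let $k\ge2$, $d=k-1$ and $\epsilon>0$. Let $\mathbf X$ have rank at most $k$, with at most $n$ rows and at most $n$ columns. Then there is a matrix $\mathbf Z$ of the same size such that*

**(i)** *$Z_{ij}=X_{ij}$ whenever $|X_{ij}|\le1$;*

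**(ii)** *$Z_{ij}$ lies between $0$ and $X_{ij}$, and $|Z_{ij}|\le k$;*

**(iii)** *$\|\mathbf Z\|_*\le Cn^{\frac32-\frac1{2d}+\epsilon}$, where $C$ depends only on $k$ and $\epsilon$.*

*Proof.* Discard the zero rows and write $X_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle$ with $\mathbf a_i,\mathbf b_j\in\mathbb R^k$. After changing the basis and the signs of some rows, we may assume that $\mathbf a_i$ is a positive multiple of $(\mathbf z_i,1)$ with $\mathbf z_i\in\mathbb R^d$. Put $f_j(\mathbf z)=\langle(\mathbf z,1),\mathbf b_j\rangle$, and fix $\rho\ge2$ with $c_d\le\rho^\epsilon$.

We build a tree whose nodes are triples $(\Delta,U,V)$. Here $U$ is a set of rows, $V$ is a set of columns, and $\Delta$ is a simplex containing $\mathbf z_i$ for all $i\in U$. The root contains all rows and all columns.

To split a node, apply Lemma 2.1 to $\Delta$ and the functions $f_j$, $j\in V$. Assign each $i\in U$ to one of the new simplices that contains $\mathbf z_i$. The child with simplex $\Delta'$ receives the set $U'$ of rows assigned to it and the set $V'$ of those $j\in V$ for which $f_j$ changes sign on $\Delta'$. We call $U'\times(V\setminus V')$ a *block*.

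At depth $t$ there are at most $(c_d\rho^d)^t$ nodes, their row sets are disjoint, and each has at most $n\rho^{-t}$ columns. We stop at the first depth with $\rho^t\ge n^{1/d}$. The blocks are then disjoint, and each row has at most $n^{1-1/d}$ entries outside the blocks. By the Cauchy–Schwarz inequality, the blocks created at any one depth $t$ satisfy

$$
\sum_{U\times V}\sqrt{|U||V|}\le\big(n\cdot(c_d\rho^d)^t\,n\rho^{1-t}\big)^{1/2}\le Cn^{\frac32-\frac1{2d}+\frac\epsilon2}. \tag{5}
$$

Consider a block $U\times V$, and let $\mathbf v_1,\dots,\mathbf v_k$ be the vertices of its simplex. Each $\mathbf a_i$ with $i\in U$ is a nonnegative combination of the vectors $(\mathbf v_s,1)$. Each $f_j$ with $j\in V$ is nonnegative at all vertices or nonpositive at all vertices. Hence, on the block,

$$
X_{ij}=\sigma_j\sum_{s=1}^k\alpha_{is}\beta_{js},\qquad \alpha_{is},\beta_{js}\ge0,\quad\sigma_j=\pm1.
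$$

Define $Z_{ij}=\sigma_j\sum_s\min(\alpha_{is}\beta_{js},1)$ on the block. Outside the blocks, let $Z_{ij}$ be the point of $[-1,1]$ nearest to $X_{ij}$. Then (i) and (ii) hold.

For (iii), fix a block and an index $s$, and write

$$
\min(\alpha_{is}\beta_{js},1)=\int_0^1\mathbf 1[\alpha_{is}\beta_{js}>\tau]\,d\tau.
$$

Order the rows by decreasing $\alpha_{is}$. Each column of the integrand is then the indicator of an initial segment. Such a segment is a disjoint union of dyadic intervals, at most one of each length. For a fixed length, these intervals form all-ones submatrices with disjoint row sets and disjoint column sets. The sum of their nuclear norms is at most $\sqrt{|U||V|}$ by Cauchy–Schwarz.

Thus the block contributes at most $k(1+\log_2n)\sqrt{|U||V|}$ to $\|\mathbf Z\|_*$. The entries outside the blocks contribute at most the sum of their row norms, which is at most $n\cdot n^{(1-1/d)/2}$. Summing (5) over the $O(\ln n)$ depths proves (iii). $\square$

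### 4.2 A censored matrix of rank at least three

Let $r\ge3$, let $d=r-2$, and let $p$ be an odd prime. Index the rows by $(\mathbf x,y)\in[p-1]^d\times[(d+1)p]$ and the columns by $(\boldsymbol\xi,\eta)\in[p]^d\times[p]$. Define

$$
Y_{(\mathbf x,y),(\boldsymbol\xi,\eta)}=\mathbf x\cdot\boldsymbol\xi+p\eta-py,\qquad \Omega=\{(i,j):|Y_{ij}|<p/2\}. \tag{6}
$$

This matrix has rank at most $d+2=r$, and it has at most $n=(r-1)p^{r-1}$ rows and columns. An entry is missing exactly when it is too large, as with a saturated detector. Concentrating the test distribution near the zero set of a bilinear form is also the idea behind [9, 10].

For each $(\mathbf x,\boldsymbol\xi,\eta)$, exactly one integer $y$ gives $|Y_{ij}|<p/2$, and this integer lies in $[(d+1)p]$. Hence

$$
m:=|\Omega|=(p-1)^dp^{d+1}.
$$

Since $x_1$ is invertible modulo $p$, the residue of $\mathbf x\cdot\boldsymbol\xi$ is uniformly distributed. Therefore every integer $t$ occurs at most $m/p$ times in $\mathbf Y$, and exactly $m/p$ times if $|t|<p/2$.

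Let $\mathbf S$ equal $\mathbf Y/p$ on $\Omega$ and zero elsewhere. Then

$$
\|\mathbf S\|_F^2=\frac mp\sum_{|t|<p/2}\frac{t^2}{p^2}=\frac{m(p^2-1)}{12p^2}\ge\frac m{14}. \tag{7}
$$

**Lemma 4.2.** *For every integer $H$ with $2\le H\le p$, one can write $\mathbf S=\mathbf S'+\mathbf S''$ with*

$$
\|\mathbf S'\|_2\le H(6Hp)^{d/2},\qquad \sum_{i,j}|S''_{ij}|\le Cm/H,
$$

*where $C$ is an absolute constant.*

*Proof.* We have $S_{ij}=\psi(Y_{ij}/p)$, where $\psi(u)=u\,\mathbf 1[|u|<1/2]$. Fix a real even Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$. Put $\varphi_a(u)=a\varphi(au)$ and

$$
\psi_1=\psi*\varphi_H-\psi*\varphi_{2/H},\qquad \psi_2=\psi-\psi_1.
$$

Let $S'_{ij}=\psi_1(Y_{ij}/p)$ and $S''_{ij}=\psi_2(Y_{ij}/p)$ for all entries, observed or not.

We first bound $\mathbf S''$. Since $\psi$ has bounded variation, $\|\psi-\psi*\varphi_H\|_{L^1}\le C/H$. Since $\psi$ has bounded support and integral zero, $\|\psi*\varphi_{2/H}\|_{L^1}\le C/H$. Moreover, the total variation of $\psi_2$ is bounded by an absolute constant. Comparing a Riemann sum with its integral gives

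$$
\sum_{i,j}|S''_{ij}|\le\frac mp\sum_{t\in\mathbb Z}|\psi_2(t/p)|\le m\Big(\|\psi_2\|_{L^1}+\frac Cp\Big)\le\frac{Cm}H.
$$

We next bound $\mathbf S'$. The function $\widehat\psi_1$ is supported in $1/H\le|\beta|\le H$, and $|\widehat\psi_1|\le\|\psi\|_{L^1}=1/4$. For such $\beta$, let

$$
\mathbf E_\beta=\big(\exp(2\pi i\beta x\xi/p)\big)_{x\in[p-1],\ \xi\in[p]}.
$$

The numbers $\beta x/p$ can be divided into at most $2|\beta|+1$ groups of diameter at most $1/2$. Within a group they are $|\beta|/p$-separated modulo $1$. Lemma 2.2 yields

$$
\|\mathbf E_\beta\|_2^2\le(2|\beta|+1)(p+p/|\beta|)\le6Hp.
$$

For real unit vectors $f$ and $g$ indexed by the rows and the columns, put

$$
F_{\mathbf x}(\beta)=\sum_yf(\mathbf x,y)\exp(-2\pi i\beta y),\qquad G_{\boldsymbol\xi}(\beta)=\sum_\eta g(\boldsymbol\xi,\eta)\exp(2\pi i\beta\eta).
$$

Fourier inversion gives

$$
f^T\mathbf S'g=\int\widehat\psi_1(\beta)\,F(\beta)^T\mathbf E_\beta^{\otimes d}\,G(\beta)\,d\beta.
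$$

By Parseval's identity, $\|F\|^2$ and $\|G\|^2$ have integral $1$ over every interval of length $1$. Hence $|f^T\mathbf S'g|\le\frac14(6Hp)^{d/2}\cdot2H$. $\square$

Combining Lemmas 4.1 and 4.2, we obtain the separation.

**Theorem 4.3.** *For every $r\ge3$ there is a constant $C_r$ such that, for every odd prime $p$, the incomplete matrix (6) satisfies*

$$
e_r=0\qquad\text{and}\qquad e_0-e_{r-1}\le C_r\,n^{-1/r^3}\,e_0.
$$

*Proof.* Constants in this proof depend only on $r$. Let $H=\lceil p^{1/r^2}\rceil$, so that $2\le H\le p$. Let $\mathbf X$ have rank at most $r-1=d+1$ and be nonzero on $\Omega$. Rescale it so that $\|\mathbf X\|_\Omega^2=m/H$, and take $\mathbf Z$ from Lemma 4.1 with $k=d+1$. Then

$$
\langle\mathbf S,\mathbf X\rangle=\langle\mathbf S,\mathbf X-\mathbf Z\rangle+\langle\mathbf S'',\mathbf Z\rangle+\langle\mathbf S',\mathbf Z\rangle.
$$

Parts (i) and (ii) of Lemma 4.1 give $|X_{ij}-Z_{ij}|\le X_{ij}^2$. Since $\mathbf S$ is supported on $\Omega$ and bounded by $1/2$, the first term is at most $m/H$ in absolute value. The second is at most $Cm/H$ in absolute value, because $|Z_{ij}|\le r-1$. For the third, since $m\ge cp^{2d+1}$,

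$$
|\langle\mathbf S',\mathbf Z\rangle|\le CH^{1+\frac d2}p^{\frac d2}\,p^{(d+1)(\frac32-\frac1{2d}+\epsilon)}\le\frac{Cm}H\cdot H^{2+\frac d2}\,p^{-\frac1{2d}+(d+1)\epsilon}.
$$

We have $H^{2+d/2}\le Cp^{(r+2)/(2r^2)}$ and

$$
\frac{r+2}{2r^2}<\frac1{2(r-2)}=\frac1{2d}.
$$

Thus the third term is also at most $Cm/H$ when $\epsilon$ is small enough in terms of $r$. Together with (7), this gives

$$
\frac{\langle\mathbf S,\mathbf X\rangle^2}{\|\mathbf S\|_F^2\,\|\mathbf X\|_\Omega^2}\le\frac CH\le Cn^{-1/r^3}.
$$

The conclusion follows from (4). $\square$

**Remark 4.1.** The complete matrix in (6) is well conditioned and incoherent. Indeed, $\mathbf Y/p^2$ consists of the inner products of the bounded vectors $(\mathbf x/p,y/p,1)$ and $(\boldsymbol\xi/p,-1,\eta/p)$, whose second moment matrices have nonsingular limits as $p\to\infty$. The polynomial order in Theorem 4.3 cannot be improved, except for the exponent, since fitting the largest observed row gives $e_0-e_1\ge e_0/n$.

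**Remark 4.2.** The exponent in Lemma 4.1 is optimal. Apply the lemma with $k=r\ge3$ to $\mathbf Y/p$. Any $\mathbf Z$ satisfying (i) and (ii) has $\langle\mathbf S,\mathbf Z\rangle\ge m/14$. Lemma 4.2 with a large constant $H$ then gives, for large $p$,

$$
\|\mathbf Z\|_*\ge cmp^{-(r-2)/2}\ge cn^{\frac32-\frac1{2(r-1)}}.
$$

For $k=2$, the all-ones matrix shows optimality.

### 4.3 The case of rank two

For rank two we use weights spread over many scales, similar to the distribution used for the greater-than function in [20]. The weights will be converted into missing entries in Section 5.

**Proposition 4.4.** *For every integer $T\ge1$ there are $2^T\times2^T$ matrices $\mathbf Y$ and $\mathbf W\ge0$ with $\operatorname{rank}\mathbf Y\le2$, $e_0>0$ and $e_0-e_1\le8e_0/T$.*

*Proof.* Put $M=1+2^T(T2^{T-1}+1)^{1/2}$ and fix $L>2M^2T^2$. For $z,z'\in\{0,1\}^T$, let

$$
Y_{zz'}=\sum_{t=1}^T(z_t-z'_t)L^{-t}.
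$$

This matrix has rank at most two and vanishes only on the diagonal. Call $(z,z')$ *marked of level $t$* if $z$ and $z'$ differ only in coordinate $t$ and $z_t=1$. There are $T2^{T-1}$ marked entries.

Give weight $Y_{zz'}^{-2}$ to the marked entries, weight $4^{-T}Y_{zz'}^{-2}$ to the other off-diagonal entries, and weight zero to the diagonal. Then $T2^{T-1}\le e_0\le T2^{T-1}+1$.

Let $\mathbf X$ have rank at most one and satisfy $\|\mathbf Y-\mathbf X\|_{\mathbf W}^2\le e_0$. Then $|X_{zz'}|\le M|Y_{zz'}|$ off the diagonal. Call a marked entry *active* if $|X_{zz'}|\ge|Y_{zz'}|/T$.

We claim that every active entry has the smallest level among the active entries of its row, or among those of its column. Otherwise there are active entries $(z,z')$, $(z,z_1')$ and $(z_2,z')$ of levels $t$, $t_1<t$ and $t_2<t$. Then

$$
Y_{z_2z_1'}=L^{-t_1}+L^{-t_2}-L^{-t}>0.
$$

The rank-one identity $X_{zz_1'}X_{z_2z'}=X_{zz'}X_{z_2z_1'}$ gives

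$$
T^{-2}L^{-t_1-t_2}\le M^2L^{-t}(L^{-t_1}+L^{-t_2}).
$$

This implies $T^{-2}\le2M^2/L$, contrary to the choice of $L$.

Hence at most $2^{T+1}$ entries are active. A marked entry with $X_{zz'}/Y_{zz'}=s$ contributes $2s-s^2$ to $e_0-\|\mathbf Y-\mathbf X\|_{\mathbf W}^2$. This is at most $1$ if the entry is active and at most $2/T$ otherwise. The unmarked entries contribute at most $1$ in total. Therefore

$$
e_0-e_1\le2^{T+1}+2^T+1\le2^{T+2}\le8e_0/T.\qquad\square
$$

The next result shows that the assumption $r\ge3$ in Theorem 4.3 is necessary.

**Proposition 4.5.** *There is an absolute constant $c>0$ such that $e_0-e_1\ge c\,e_0/\ln^4n$ for every matrix of rank at most two with at most $n\ge2$ rows and columns, and for all nonnegative weights.*

The proof is given in Appendix A.

## 5 Realization of error curves and regularization paths

### 5.1 From weights to missing entries

Positive weights can be simulated by repeating rows and columns and then sampling the entries. The use of Warren's theorem for uniform convergence over low-rank matrices follows Srebro, Alon and Jaakkola [21]. We also need the existence of best approximations and the uniqueness of the completion.

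**Lemma 5.1.** *Let $\mathbb Y$ be a compact set of $a\times b$ matrices of rank exactly $r$, let $\mathbf W$ have entries in $(0,1]$, and let $\epsilon>0$. There are an integer $q$ and a set $\Omega\subset[aq]\times[bq]$ such that, for all $\mathbf Y\in\mathbb Y$ and $0\le k\le r$, the matrix $\widetilde{\mathbf Y}=\mathbf Y\otimes\mathbf 1_{q\times q}$ has the following properties:*

**(i)** *$|q^{-2}e_k(\widetilde{\mathbf Y},\Omega)-e_k(\mathbf Y,\mathbf W)|\le\epsilon$;*

**(ii)** *the infimum defining $e_k(\widetilde{\mathbf Y},\Omega)$ is attained;*

**(iii)** *no other matrix of rank at most $r$ agrees with $\widetilde{\mathbf Y}$ on $\Omega$.*

The proof is given in Appendix B.

### 5.2 Characterization of error curves

We now show that the necessary condition in Lemma 3.1(i) is sufficient.

**Theorem 5.2.** *Let $r,K\ge1$ and $\varepsilon_0>\varepsilon_1>\dots>\varepsilon_r=0$. There are integers $I,J$, a tensor $\mathcal Y\in\mathbb R^{I\times J\times K}$ of CP rank $r$, and an index set $\Omega$ such that*

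$$
e_k(\mathcal Y,\Omega)=\varepsilon_k,\qquad k=0,\dots,r.
$$

*All these infima are attained, and $\mathcal Y$ is the only completion of $\mathcal Y_\Omega$ of CP rank at most $r$.*

*Proof.* We first take $K=1$. Put $g_j=\varepsilon_{j-1}-\varepsilon_j$, $\gamma=\frac12\min_jg_j$ and

$$
\mathbb D=\{\mathbf t\in\mathbb R^r:\ \|\mathbf t-\mathbf g\|_\infty\le\gamma\}.
$$

Every $\mathbf t\in\mathbb D$ satisfies $t_j\ge\gamma$ for all $j$.

Let $\epsilon>0$. For each $j\in[r]$, choose a weighted matrix $(\mathbf Y_j,\mathbf W_j)$ with

$$
\operatorname{rank}\mathbf Y_j\le j,\qquad e_0=1,\qquad e_{j-1}\ge1-\epsilon.
$$

A single entry serves for $j=1$. Proposition 4.4 provides the case $j=2$, and Theorem 4.3 provides the cases $j\ge3$.

Write $\mathbf Y_j=\mathbf U_j\mathbf V_j^T$, where the factors have $r$ columns, and set

$$
\mathbf Y(\mathbf t)=\begin{pmatrix}\sqrt{t_1}\,\mathbf U_1\\ \vdots\\ \sqrt{t_r}\,\mathbf U_r\end{pmatrix}\begin{pmatrix}\mathbf V_1\\ \vdots\\ \mathbf V_r\end{pmatrix}^{T},\qquad \mathbf W^0=\operatorname{diag}(\mathbf W_1,\dots,\mathbf W_r).
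$$

Then $\operatorname{rank}\mathbf Y(\mathbf t)\le r$. The diagonal blocks of a matrix of rank at most $k$ have rank at most $k$. Conversely, any such blocks extend to a matrix of rank at most $k$ by stacking their factors. Hence

$$
e_k(\mathbf Y(\mathbf t),\mathbf W^0)=\sum_{j=1}^rt_j\,e_k(\mathbf Y_j,\mathbf W_j),
$$

and this differs from $\sum_{j>k}t_j$ by at most $\epsilon\sum_jt_j$.

Let $\mathbf W^\eta$ be obtained by adding $\eta>0$ to every entry of $\mathbf W^0$. As $\eta\downarrow0$, the numbers $e_k(\mathbf Y(\mathbf t),\mathbf W^\eta)$ decrease to $e_k(\mathbf Y(\mathbf t),\mathbf W^0)$, because the infima over $\eta$ and $\mathbf X$ commute. All these functions are continuous in $\mathbf t$, so the convergence is uniform on $\mathbb D$ by Dini's theorem. For small $\epsilon$ and $\eta$, the positive weights $\mathbf W=\mathbf W^\eta$ therefore satisfy

$$
\Big|e_k(\mathbf Y(\mathbf t),\mathbf W)-\sum_{j>k}t_j\Big|\le\frac\gamma4,\qquad \mathbf t\in\mathbb D,\quad0\le k\le r. \tag{8}
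$$

In particular $e_{r-1}>0$, so $\mathbf Y(\mathbf t)$ has rank exactly $r$. By rescaling $\mathbf W$ and $\mathbf Y(\mathbf t)$ in opposite directions, we may assume that all weights are at most $1$ while (8) still holds.

Apply Lemma 5.1 to $\{\mathbf Y(\mathbf t):\mathbf t\in\mathbb D\}$ with tolerance $\gamma/4$. Define the continuous functions

$$
E_k(\mathbf t)=e_k\big(q^{-1}\mathbf Y(\mathbf t)\otimes\mathbf 1_{q\times q},\,\Omega\big),\qquad \Phi_j(\mathbf t)=E_{j-1}(\mathbf t)-E_j(\mathbf t).
$$

By (8) and Lemma 5.1(i), $\|\Phi(\mathbf t)-\mathbf t\|_\infty\le\gamma$ on $\mathbb D$. Thus $\mathbf t\mapsto\mathbf g+\mathbf t-\Phi(\mathbf t)$ maps $\mathbb D$ into itself. Brouwer's theorem gives a point $\mathbf t^*$ with $\Phi(\mathbf t^*)=\mathbf g$. Since $E_r=0$, we obtain $E_k(\mathbf t^*)=\varepsilon_k$ for all $k$. Attainment and uniqueness follow from Lemma 5.1(ii) and (iii).

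For general $K$, divide this matrix by $\sqrt K$ and use it, with the same index set, as each of the $K$ frontal slices. Every frontal slice of a tensor of CP rank at most $k$ has rank at most $k$. Conversely, repeating a matrix of rank $k$ gives a tensor of CP rank $k$. All the assertions therefore carry over. $\square$

The last step of the proof works for tensors of any order. For model (1) we obtain the following description of all possible paths.

**Corollary 5.3.** *Let $0=k_0<k_1<\dots<k_s=r$ be integers, and let $\infty=\lambda_0>\lambda_1>\dots>\lambda_s>\lambda_{s+1}=0$. There is a noiseless incomplete tensor with a unique completion of CP rank $r$ such that, for every $R\ge r$:*

**(i)** *model (1) has an optimal solution for every $\lambda>0$;*

**(ii)** *if $\lambda_{l+1}<\lambda<\lambda_l$, every optimal solution has $\|\mathbf C\|_{2,0}=k_l$;*

**(iii)** *no rank outside $\{k_0,\dots,k_s\}$ is selected for any $\lambda>0$.*

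*Proof.* Let $h$ be the convex piecewise linear function on $[0,r]$ with $h(r)=0$ and slope $-2\lambda_l$ on $[k_{l-1},k_l]$. Put $\varepsilon_{k_l}=h(k_l)$, and put $\varepsilon_k=\frac12\big(h(k_{l-1})+h(k)\big)$ for $k_{l-1}<k<k_l$. This sequence is strictly decreasing, so Theorem 5.2 realizes it.

At the intermediate indices we have $\varepsilon_k>h(k)$, so these indices never minimize $\frac12\varepsilon_k+\lambda k$. For $\lambda_{l+1}<\lambda<\lambda_l$ the unique minimizer is $k_l$. Lemma 3.1(ii) gives the result. $\square$

**Remark 5.1.** Theorem 4.3 also limits methods that add components gradually. Regard (6) as a tensor with one frontal slice, let $R\ge r$, and put $\kappa=C_rn^{-1/r^3}$ and $\lambda=\kappa e_0$. The objective of (1) equals $e_0/2$ at $\mathbf C=\mathbf 0$, and it is strictly larger at every point with between $1$ and $r-1$ nonzero columns. The optimal value is at most $r\kappa e_0$. A descent method that activates fewer than $r$ columns at a time therefore cannot leave $\mathbf C=\mathbf 0$, even if it optimizes these components globally. It misses the optimum by a factor that is polynomial in $n$.

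**Remark 5.2.** The proportion of missing entries in Theorem 5.2 can be made arbitrarily small by appending fully observed zero rows and columns. What matters is that the pattern depends on the data. If a fixed tensor of rank $r$ is sampled uniformly, then evaluating its best complete rank-one approximation on $\Omega$ and using (3) gives $\mathbb E(e_0-e_1)\ge\mathbb Ee_0/r^2$. Our examples thus do not conflict with the error bound of [1], which assumes uniform Bernoulli sampling.

## 6 Conclusions

We determined all error curves of incomplete tensors and the resulting regularization paths of the group-sparse CP model. Strict decrease to zero is the only restriction on the curve, even when the completion is unique and all best approximations exist. For every $r\ge3$, hiding the large entries of a well-conditioned matrix of rank $r$ can leave only a polynomially small share of the data to all models of lower rank. A nearly flat error curve up to some rank is therefore compatible with an exact fit at the next rank.

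Two quantitative questions remain open. We did not optimize the exponent $1/r^3$ in Theorem 4.3. For weighted matrices of rank two, the worst share is only located between the orders $\ln^{-4}n$ and $\ln^{-1}n$.

## Appendix A The proof of Proposition 4.5

*Proof.* Discard the zero rows and columns. After a generic change of basis in a factorization of $\mathbf Y$, we have $Y_{ij}=s_it_j(x_i-y_j)$ with $s_i,t_j\ne0$. The factors $s_i$ and $t_j$ can be absorbed into the weights, so we assume that $Y_{ij}=x_i-y_j$. Apply Lemma 2.4 to the set $P\subset\mathbb R$ of all $x_i$ and $y_j$, which has at most $2n$ points.

Represent the ultrametric $u$ by a rooted binary tree with leaf set $P$. The labels are nonincreasing away from the root, and $u(x,y)$ is the label of the lowest common ancestor of $x$ and $y$.

We use the standard heavy path decomposition, in which each internal node is joined to one child with the largest number of leaves. This splits the nodes into paths, and each path $\pi$ ends at a leaf $z_\pi$. The *level* of $\pi$ is the number of changes of path on the way down from the root to $\pi$. Each change at least halves the number of leaves, so there are at most $h=1+\lfloor\log_2(2n)\rfloor$ levels. Paths of the same level lie above disjoint sets of leaves.

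The leaves below $\pi$ are divided into *pieces*, namely $\{z_\pi\}$ and the subtrees hanging off $\pi$. Two distinct leaves lie in different pieces of exactly one path. If $x$ lies in a piece of $\pi$ and $y\in P$ lies outside this piece, then

$$
|x-z_\pi|\le u(x,z_\pi)\le u(x,y). \tag{9}
$$

Choose a level uniformly from $\{0,\dots,h-1\}$. Give each path $\pi$ of this level an independent uniform sign $\sigma_\pi$, and color each of its pieces red or blue independently and uniformly. For $x\in P_0$ in a piece of such a path $\pi$, put $z(x)=z_\pi$. Put $f(x)=\sigma_\pi$ if the piece is red and $g(x)=\sigma_\pi$ if it is blue. All other values of $f$, $g$ and $z$ are zero. The matrices

$$
X'_{ij}=f(x_i)\big(x_i-z(x_i)\big)g(y_j),\qquad X''_{ij}=f(x_i)\,g(y_j)\big(z(y_j)-y_j\big)
$$

have rank at most one. If $f(x_i)g(y_j)\ne0$, then $x_i$ and $y_j$ belong to $P_0$ and lie in different pieces. By (9) and Lemma 2.4, both $|X'_{ij}|$ and $|X''_{ij}|$ are at most $C\ln n\cdot|Y_{ij}|$.

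Pairs below different paths contribute zero in expectation because of the signs. Therefore

$$
\mathbb E(X'_{ij}+X''_{ij})=\frac{\mathbb P(x_i,y_j\in P_0)}{4h}\,Y_{ij},
$$

and the probability is at least $1/2$. Some realization $\mathbf X$ of $\mathbf X'$ or $\mathbf X''$ thus satisfies $\langle\mathbf Y,\mathbf X\rangle_{\mathbf W}\ge e_0/(16h)$ and $\|\mathbf X\|_{\mathbf W}^2\le C\ln^2n\cdot e_0$. The claim follows from (4). $\square$

## Appendix B The proof of Lemma 5.1

*Proof.* In this proof, $e_k$ stands for $e_k(\mathbf Y,\mathbf W)$. Terms $o(1)$ refer to $q\to\infty$ and are uniform in $\mathbf Y\in\mathbb Y$ and in the competing matrices.

Let $w_0=\min w_{ij}$. Choose $B$ with $Bw_0>1+\max_{\mathbb Y}e_0$, and put $\ell(s)=\min(s^2,B)$. Since the weights are positive and $\operatorname{rank}\mathbf Y=r$, we have $e_{r-1}>0$. By Lemma 3.1(i) and compactness, there is $c_0>0$ such that

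$$
\sqrt{e_{k-1}}-\sqrt{e_k}\ge2c_0,\qquad \mathbf Y\in\mathbb Y,\quad 1\le k\le r. \tag{10}
$$

Each row and each column of $\mathbf Y$ has $q$ copies in $\widetilde{\mathbf Y}$. Let $\widetilde{\mathbf W}=\mathbf W\otimes\mathbf 1_{q\times q}$, and include each entry $(u,v)$ in $\Omega$ independently with probability $\widetilde w_{uv}$.

A *transversal* $(U,V)$ consists of one copy of every row and one copy of every column. It is *attached* to $(u,v)$ if $U\times\{v\}$ and $\{u\}\times V$ are contained in $\Omega$. The following three properties hold with probability tending to one.

**(a)** For all $aq\times bq$ matrices $\mathbf D$ of rank at most $2r$,

$$
\Big|\sum_{(u,v)\in\Omega}\ell(D_{uv})-\sum_{u,v}\widetilde w_{uv}\,\ell(D_{uv})\Big|\le Bq^{7/4}.
$$

To see this, write $\ell(s)=\int_0^B\mathbf 1[s^2>\tau]\,d\tau$. Each set $\{(u,v):D_{uv}^2>\tau\}$ is unchanged when $\tau$ is increased slightly. After rescaling $\mathbf D$, it is therefore determined by a sign vector, with no zero coordinate, of the $abq^2$ polynomials $D_{uv}^2-1$. These have degree four in the $2r(a+b)q$ entries of the factors of $\mathbf D$. By Lemma 2.3 there are $\exp(O(q\ln q))$ such sets.

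By Hoeffding's inequality, the number of observed entries in a fixed set deviates from its mean by more than $q^{7/4}$ with probability at most $2\exp(-2q^{3/2}/(ab))$. A union bound and integration over $\tau$ give (a).

**(b)** For every $(u,v)$, a proportion at least $(w_0/2)^{a+b}$ of all transversals is attached to $(u,v)$.

Indeed, by Hoeffding's inequality and a union bound, every row has at least $w_0q/2$ observed entries among the copies of each column. The same holds with rows and columns exchanged.

**(c)** For every $(u,v)$, some attached transversal satisfies $U\times V\subset\Omega$.

Indeed, take $q-1$ disjoint transversals that avoid $u$ and $v$. They have the required property independently, each with probability at least $w_0^{ab+a+b}$. A union bound over $(u,v)$ gives (c).

Fix a large $q$ and a set $\Omega$ with these three properties.

**(i)** For an $a\times b$ matrix $\mathbf M$, let $\mathcal L(\mathbf M)=\sum w_{ij}\ell(Y_{ij}-M_{ij})$. If $\mathcal L(\mathbf M)\le e_0+1$, then no term is truncated, so $\mathcal L(\mathbf M)=\|\mathbf Y-\mathbf M\|_{\mathbf W}^2$. It follows that $\mathcal L(\mathbf M)\ge e_k$ whenever $\operatorname{rank}\mathbf M\le k$.

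Let $\mathbf X$ be an $aq\times bq$ matrix of rank at most $k$. Applying (a) to $\widetilde{\mathbf Y}-\mathbf X$ and averaging over a uniform transversal gives

$$
q^{-2}\|\widetilde{\mathbf Y}-\mathbf X\|_\Omega^2\ge\mathbb E_{U,V}\,\mathcal L(\mathbf X_{U,V})-o(1)\ge e_k-o(1). \tag{11}
$$

Conversely, let $\mathbf M$ be a best weighted approximation of rank at most $k$, which exists because the weights are positive. None of its residuals is truncated. Hence (a) shows that $\mathbf M\otimes\mathbf 1_{q\times q}$ has error at most $q^2(e_k+o(1))$ on $\Omega$. This proves (i).

**(ii)** The case $k=0$ is trivial. For $k\ge1$, consider the closed set of matrices $\mathbf X$ with

$$
\operatorname{rank}\mathbf X\le k,\qquad \|\widetilde{\mathbf Y}-\mathbf X\|_\Omega^2\le e_k(\widetilde{\mathbf Y},\Omega)+1.
$$

It suffices to show that this set is bounded. The observed entries are clearly bounded on it.

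For $\mathbf X$ in this set, (11) and the upper bound just proved show that the nonnegative quantity $\mathcal L(\mathbf X_{U,V})-e_k$ has mean $o(1)$. Fix any entry $(u,v)$. By (b), some transversal attached to $(u,v)$ satisfies $\mathcal L(\mathbf X_{U,V})\le e_k+o(1)$. No term of this sum is truncated.

Since the weights are at most $1$, inequality (10) shows that $\mathbf X_{U,V}$ has Frobenius distance at least $c_0$ from every matrix of rank at most $k-1$. Hence it has rank $k$, and its pseudoinverse has spectral norm at most $1/c_0$. Because $\mathbf X$ has the same rank as this submatrix,

$$
X_{uv}=\mathbf X_{u,V}\,(\mathbf X_{U,V})^{+}\,\mathbf X_{U,v}. \tag{12}
$$

The two outer vectors consist of observed entries. Thus $X_{uv}$ is bounded on the set, which proves (ii).

**(iii)** Let $\mathbf X$ have rank at most $r$ and agree with $\widetilde{\mathbf Y}$ on $\Omega$. For any $(u,v)$, take the transversal given by (c). Then $\mathbf X_{U,V}=\mathbf Y$ has rank $r$, so (12) holds for both $\mathbf X$ and $\widetilde{\mathbf Y}$. Its right-hand side involves only observed entries. Hence $X_{uv}=\widetilde Y_{uv}$. $\square$

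## References

[1] Chen, M., Bai, M., Wei, Q., Wang, Z.: Group-sparse regularized CP decomposition for incomplete tensors with recovery error bounds. arXiv:2611.41103 (2026)

[2] Ceulemans, E., Kiers, H.A.L.: Selecting among three-mode principal component models of different types and complexities: a numerical convex hull based method. Br. J. Math. Stat. Psychol. 59, 133–150 (2006)

[3] de Silva, V., Lim, L.-H.: Tensor rank and the ill-posedness of the best low-rank approximation problem. SIAM J. Matrix Anal. Appl. 30, 1084–1127 (2008)

[4] Stegeman, A., Comon, P.: Subtracting a best rank-1 approximation may increase tensor rank. Linear Algebra Appl. 433, 1276–1300 (2010)

[5] Srebro, N., Jaakkola, T.: Weighted low-rank approximations. In: Proc. ICML (2003)

[6] Gillis, N., Glineur, F.: Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl. 32, 1149–1165 (2011)

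[7] Wang, Z., Lai, M.-J., Lu, Z., Fan, W., Davulcu, H., Ye, J.: Orthogonal rank-one matrix pursuit for low rank matrix completion. SIAM J. Sci. Comput. 37, A488–A514 (2015)

[8] Bhaskara, A., Ruwanpathirana, A.K., Wijewardena, M.: Additive error guarantees for weighted low rank approximation. In: Proc. ICML (2021)

[9] Hatami, H., Hosseini, K., Lovett, S.: Sign rank vs discrepancy. In: Proc. Computational Complexity Conference (2020)

[10] Ahmed, M., Cheung, T.-M., Hatami, H., Sareen, K.: Communication complexity and discrepancy of halfplanes. In: Proc. Symposium on Computational Geometry (2024)

[11] Greenbaum, A., Pták, V., Strakoš, Z.: Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl. 17, 465–469 (1996)

[12] Chazelle, B., Friedman, J.: A deterministic view of random sampling and its use in geometry. Combinatorica 10, 229–249 (1990)

[13] Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)

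[14] Montgomery, H.L., Vaughan, R.C.: The large sieve. Mathematika 20, 119–134 (1973)

[15] Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 167–178 (1968)

[16] Mendel, M., Naor, A.: Ramsey partitions and proximity data structures. J. Eur. Math. Soc. 9, 253–275 (2007)

[17] Alexander, R.: Geometric methods in the study of irregularities of distribution. Combinatorica 10, 115–136 (1990)

[18] Matoušek, J.: Tight upper bounds for the discrepancy of half-spaces. Discrete Comput. Geom. 13, 593–601 (1995)

[19] Matoušek, J., Nikolov, A., Talwar, K.: Factorization norms and hereditary discrepancy. Int. Math. Res. Not. 2020, 751–780 (2020)

[20] Braverman, M., Weinstein, O.: A discrepancy lower bound for information complexity. Algorithmica 76, 846–864 (2016)

[21] Srebro, N., Alon, N., Jaakkola, T.: Generalization error bounds for collaborative prediction with low-rank matrices. In: Advances in Neural Information Processing Systems 17 (2004)
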